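\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{A Plotkin Bound for Linear and Quasi-Uniform Codes of Any Length over Sliding-Window Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erasure and symmetric channels that corrupt at most $d$ of any $n$ consecutive $q$-ary symbols are considered. It is proved that linear zero-error codes for these channels obey the Plotkin bound, up to a term that vanishes as $n$ grows and does not depend on the code length. For prime powers $q$, this locates the exact noise level at which linear coding over long windows ceases to support a positive rate: an erasure fraction of $1-1/q$, or half that fraction of errors. The feedback capacities are still positive at these levels. The bound holds for all quasi-uniform codes, and asymptotically for nonlinear codes whose marginals are close to quasi-uniform ones. It yields a necessary condition for bounded state estimation by linear channel encoding of a nearly minimum-rate quantizer. The case of unrestricted codes is left open.
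\end{abstract}

\section{Introduction}
Whether an unstable linear plant can be tracked with bounded error across a noisy link is decided by comparing its topological entropy with the zero-error capacity $C_0$ of the link \cite{matveev,nair}. Saberi, Farokhi and Nair \cite{saberi} studied this problem for channels on which every sliding window of $n$ uses contains at most $d$ erasures or errors. They bounded $C_0$ from below through the topological entropy of the channel, and from above through the zero-error feedback capacity $C_{0f}$. Both approaches were developed further in \cite{saberi2,saberi3}.

For long windows and heavy noise, these bounds do not reveal whether any fixed rate can be sustained. For example, if a binary channel may erase half of each window, then $C_{0f}=1/2$, whereas the lower bounds guarantee no rate independent of $n$. A code confined to one window would have vanishing rate, by Plotkin's bound \cite{plotkin}. However, in a long code each pair of codewords need only be far apart in \emph{some} window, and that window may vary with the pair. The relative minimum distance can then tend to zero, and Plotkin's averaging argument gives nothing.

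This difficulty is typical of Shannon capacity problems, where short codes can be poor predictors of long ones \cite{alon}. Even for a Hamming distance graph, coding across two blocks can beat the Delsarte--Schrijver bound for one block \cite{sason}. Two lines of work come closest to what is needed. The positivity arguments of \cite{balister,narang} cover arbitrary codes with $k$ blocks, but their bound per block grows with $k$, so they do not limit capacity. The bound of \cite{calderbank,guruswami}, which rests on Jamison's theorem \cite{jamison} or the polynomial method, is independent of $k$. However, it treats a whole block as one field element, and so requires linearity over $\mathbb{F}_{q^n}$. To the author's knowledge, the question was open even for binary linear codes.

In this paper, the Plotkin bound is established for linear codes of every length, and more generally for quasi-uniform codes (Theorem~\ref{thm:main}). It is then shown that any long code exceeding the bound by a fixed amount must be exponentially far from quasi-uniform (Theorem~\ref{thm:defect}). Together with a standard lower bound, the first result gives the exact zero-rate threshold of linear coding (Theorem~\ref{thm:threshold}). Lastly, the consequences for state estimation are derived (Theorem~\ref{thm:est}). The proof uses an orthogonal representation in the sense of Lov\'asz \cite{lovasz}. The new ingredient is that the representation is built from the code itself, rather than as a tensor power, and its size is controlled by the entropy function of the code.

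Logarithms are to base $q$, the size of the input alphabet $\X$, except where $\ln$ is written. Let $\theta:=1-1/q$ and $[L]:=\{1,\dots,L\}$, and let $H_q$ be the $q$-ary entropy function. A code is a nonempty set $\C\subseteq\X^L$, and its rate is $L^{-1}\log|\C|$. For $P\subseteq[L]$, the restriction of a word $x$ to $P$ is $x_P$. The projection of $\C$ is $\C_P:=\{x_P:x\in\C\}$, and its fibres are the sets $\C[x_P]:=\{y\in\C:y_P=x_P\}$, $x\in\C$.

\section{Channel Models and Code Classes}
Call a set of integers \emph{$(n,d)$-sparse} if any $n$ consecutive integers include at most $d$ of its elements. Throughout, $0\le d\le n$. The channels of \cite{saberi} can be described as follows.

\begin{defi}[NSE and NSS channels]
The $(n,d)$ \emph{non-stochastic sliding-window erasure (NSE)} channel erases the inputs on an $(n,d)$-sparse set of times. The $(n,d)$ \emph{non-stochastic sliding-window symmetric (NSS)} channel replaces the inputs on such a set by arbitrary symbols.
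\end{defi}

A zero-error code has to work from every initial channel state. This includes the state with no past errors, from which every sparse set can occur. The two channels can be handled together by putting
\[
d^*:=\begin{cases} d & \text{for the NSE channel},\\ \min\{2d,n\} & \text{for the NSS channel}.\end{cases}
\]

\begin{lem}\label{lem:conf}
Two words can produce the same output if and only if the set on which they differ is $(n,d^*)$-sparse.
\end{lem}
\begin{proof}
For erasures, the outputs agree exactly when a common erasure pattern covers all differences. For errors, a common output forces the difference set into a union of two $(n,d)$-sparse sets. Conversely, list the elements of an $(n,2d)$-sparse difference set in order and assign them alternately to the two words. Both parts are $(n,d)$-sparse, and changing each word on its own part gives a common output.
\end{proof}

In particular, a Cartesian product of zero-error codes is a zero-error code.

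\begin{defi}[Quasi-uniform codes \cite{chan}]
A code $\C$ is \emph{quasi-uniform} if, for each $P\subseteq[L]$, all fibres $\C[x_P]$ have the same size.
\end{defi}

Linear codes, additive codes, $\mathbb{Z}_q$-linear codes, group codes, cosets of these, and MDS codes are all quasi-uniform. So are products of quasi-uniform codes. Let $C_0^{\rm qu}$ be the supremum of the rates of quasi-uniform zero-error codes of all lengths. For prime powers $q$, define $C_0^{\rm lin}$ likewise with $\mathbb{F}_q$-linear codes. Then $C_0^{\rm lin}\le C_0^{\rm qu}\le C_0$.

The quantity $C_0^{\rm lin}$ also limits convolutional and linear tree codes, with any memory, time variation and decoding delay. Indeed, suppose the first $K$ message symbols can always be recovered from $L$ outputs. Setting the later symbols to zero leaves a linear zero-error code of rate $K/L$.

For other codes, the departure from quasi-uniformity is measured as follows.

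\begin{defi}[Defect]
For $a\ge0$, the \emph{defect} $\Delta_a(\F)$ of a code $\F$ is the least $\Delta$ for which some quasi-uniform code $\C\supseteq\F$ satisfies
\begin{equation}\label{eq:defect}
\frac{|\F[x_P]|}{|\F|}\le\frac{q^{\Delta}}{|\C_P|}\quad\text{for all }x\in\F,\ |P|\le a.
\end{equation}
\end{defi}

The defect is nonnegative and nondecreasing in $a$. It vanishes for quasi-uniform codes. Taking $\C=\X^L$ shows that it also vanishes for every code, linear or not, whose symbols are uniform and $a$-wise independent. Moreover, since $|\F[x_P]|\le|\C|/|\C_P|$,
\begin{equation}\label{eq:dense}
\Delta_a(\F)\le\log\frac{|\C|}{|\F|}\quad\text{for every quasi-uniform }\C\supseteq\F.
\end{equation}

\section{Upper Bounds using Orthogonal Representations}
Let $\delta:=d^*/n$, and define the \emph{Plotkin rate} of the channel by
\[
R_P:=\max\{0,\,1-\delta/\theta\}.
\]

\begin{thm}[Plotkin bound for any length]\label{thm:main}
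Let $\Lambda:=6+q\ln(2n+1)$. Every $(n,d)$ NSE or NSS channel satisfies
\begin{equation}\label{eq:main}
C_0^{\rm qu}\le R_P+7\,(\Lambda/n)^{1/3}.
\end{equation}
If $\delta\ge(1+\gamma)\theta$ for some $\gamma>0$, then
\begin{equation}\label{eq:beyond}
C_0^{\rm qu}\le\frac{48\Lambda}{\gamma^2n}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\textbf{Remarks:} For fixed $q$ and $\gamma$, \eqref{eq:beyond} says that only $O(\log n)$ symbols per window can be conveyed, however many windows the code spans. If $d^*<n$, repetition conveys one symbol per window, so this is tight up to a logarithmic factor.

The next result applies to arbitrary codes.

\begin{thm}[Codes above the Plotkin rate]\label{thm:defect}
Let $0<\epsilon\le1$ and $c:=10^{-7}\epsilon^4/\ln q$. There exists $n_0=n_0(q,\epsilon)$ such that the following holds for every $(n,d)$ NSE or NSS channel with $n\ge n_0$. If $\F$ is a zero-error code of length $L\ge8n/\epsilon$ and rate at least $R_P+\epsilon$, then
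\[
\Delta_{(R_P+\epsilon/2)L}(\F)\ge cL.
\]
In particular, every quasi-uniform code containing $\F$ has at least $q^{cL}|\F|$ words.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\textbf{Remarks:} The asymptotic bound therefore cannot be evaded by expurgating a linear code, unless only an exponentially small fraction of it is kept. Nor can it be evaded by a nonlinear code of dual distance greater than $(R_P+\epsilon/2)L$.

Both theorems come from one inequality, in which the windows may overlap in any manner.

\begin{prop}\label{prop:master}
Let $\F\subseteq\X^L$ be a code, $0<\rho<1$, and $Z,W_1,\dots,W_k\subseteq[L]$ with every $|W_i|=\ell\ge1$. Suppose that any two distinct words of $\F$ that coincide on $Z$ agree in at most $\rho\ell/q$ positions of some $W_i$. For integers $D,\tau\ge1$, put
\[
p:=16(\ell+1)^{q-1}\rho^D,\qquad a:=|Z|+Dk+\tau\ell.
\]
Then
\begin{equation}\label{eq:master}
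1\le q^{\Delta_a(\F)}\Big(\frac{2ekp}{\tau}\Big)^{\tau}+\frac{e^{pk}q^{a}}{|\F|}.
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:master}.
\end{proof}

\textbf{Remarks:} In the proof, $D$ random symbols of each window are fixed, which makes it rare for two words to be far apart there. A union bound over the windows would need $D$ of order $\log k$, which is useless for long codes. In \eqref{eq:master} it suffices that $p$ be small compared with $\tau/k$, so $D$ can be independent of $k$.

\section{Lower Bounds and the Zero-Rate Threshold}
Fix a symbol $0\in\X$, and let $N_L$ count the words of length $L$ with $(n,d^*)$-sparse support. This count is submultiplicative, and $h^*:=\lim_L L^{-1}\log N_L$ is the topological entropy of the $(n,d^*)$ NSS channel. The following is Varshamov's argument \cite{varshamov}, included for completeness.

\begin{prop}\label{prop:gv}
For prime powers $q$, $C_0^{\rm lin}\ge1-h^*$. If $\delta\le\theta$, then $h^*\le H_q(\delta)$.
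\end{prop}
\begin{proof}
Choose a parity-check matrix with $\lceil\log N_L\rceil$ rows uniformly at random. On average, its kernel has fewer than one nonzero word with sparse support. By Lemma~\ref{lem:conf}, some kernel is a zero-error code. Finally, $h^*\le n^{-1}\log N_n\le H_q(\delta)$ by the usual estimate for a Hamming ball.
\end{proof}

\begin{thm}[Threshold of linear coding]\label{thm:threshold}
Fix a prime power $q$, and let $n\to\infty$ with $d/n\to\nu$. For the NSE channel, $\liminf C_0^{\rm lin}>0$ if $\nu<1-1/q$, and $C_0^{\rm lin}\to0$ otherwise. For the NSS channel, the same holds with threshold $(1-1/q)/2$. Both statements remain true for $C_0^{\rm qu}$.
\end{thm}
\begin{proof}
Combine \eqref{eq:main} with Proposition~\ref{prop:gv}, noting that $H_q<1$ on $[0,\theta)$.
\end{proof}

\textbf{Remarks:} With feedback, nothing happens at these thresholds. The NSE channel has $C_{0f}=1-d/n$ \cite{saberi}. For $d<n/2$, the feedback capacity of the NSS channel is one minus its topological entropy \cite{saberi3}, and hence at least $1-H_q(d/n)$. Thus binary channels with erasure fraction $1/2$, or error fraction $1/4$, support rates $0.5$ and $0.188$ with feedback, while $C_0^{\rm lin}\to0$.

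\section{State Estimation over Sliding-Window Channels}
Consider the plant
\[
\xi(t+1)=A\xi(t)+v(t),\qquad y(t)=C\xi(t)+w(t),
\]
under the assumptions of \cite{saberi}. That is, $(C,A)$ is observable, $A$ has an eigenvalue outside the unit disc, and $\xi(0)$ ranges over a ball of positive radius. The disturbances are bounded and may be identically zero. The initial state, disturbances and channel noise can occur in any combination. The plant has topological entropy
\[
h_{lin}:=\sum_{|\lambda_i(A)|\ge1}\log|\lambda_i(A)|.
\]
A coder maps measurements causally to channel inputs, without feedback. An estimator forms $\hat\xi(L)$ from the first $L$ channel outputs.

\begin{defi}[Hull rate]
Let $M_L$ be the least size of a quasi-uniform code containing all words that a coder can send in its first $L$ channel uses. The \emph{hull rate} of the coder is $\liminf_L L^{-1}\log M_L$.
\end{defi}

For instance, an arbitrary nonlinear quantizer of rate $R$, followed by a causal linear channel encoder, has hull rate at most $R$.

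\begin{thm}[Bounded estimation errors]\label{thm:est}
Let the plant be observed over an $(n,d)$ NSE or NSS channel. If $q$ is a prime power and
\[
h_{lin}+h^*<1,
\]
then uniformly bounded errors are achieved by coders with hull rates arbitrarily close to $h_{lin}$. Conversely, for any $q$, let $\epsilon,c,n_0$ be as in Theorem~\ref{thm:defect}. If $n\ge n_0$ and
\[
h_{lin}>R_P+\epsilon,
\]
then no coder of hull rate below $h_{lin}+c$ achieves uniformly bounded errors, whatever the estimator.
\end{thm}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

\textbf{Remarks:} The converse does not assume that the estimator decodes the quantizer output. If the coder uses a quasi-uniform zero-error block code, no assumption on its rate is needed: $h_{lin}$ is at most the right side of \eqref{eq:main}, as is also shown in Appendix~\ref{app:est}.

\section{Conclusion}
A Plotkin bound was proved for linear and quasi-uniform codes of unbounded length over sliding-window channels. It gives the exact noise threshold of linear coding over long windows, and a corresponding limit on state estimation. It has not been shown that the unrestricted capacity $C_0$ obeys the same bound. By Theorem~\ref{thm:defect}, a counterexample would need codes whose defect grows linearly with their length. The exact value of $C_0^{\rm lin}$ below the threshold also remains unknown.

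\appendices

\section{Proof of Proposition~\ref{prop:master} (Window inequality)}\label{app:master}
Three properties of a quasi-uniform code $\C$ will be used.
\begin{itemize}
\item[Q1:] Each fibre $\C[x_P]$ is quasi-uniform, and its projection on $Q$ has size $|\C_{P\cup Q}|/|\C_P|$. This holds because its fibres over $Q$ are fibres of $\C$ over $P\cup Q$.
\item[Q2:] The function $P\mapsto\log|\C_P|$ is submodular, being the entropy of $x_P$ for uniform $x\in\C$.
\item[Q3:] By Q1, adding one position to $P$ multiplies $|\C_P|$ by an integer between $1$ and $q$.
\end{itemize}

For $U\subseteq[k]$, write $W(U):=\bigcup_{i\in U}W_i$. An \emph{edge} of window $i$ is an unordered pair of words in $\X^{W_i}$ that agree in at most $\rho\ell/q$ positions. A \emph{box} $\beta$ consists of an index set $U\subseteq[k]$ and an edge $\beta_i$ of window $i$ for each $i\in U$. Its order is $|\beta|:=|U|$. A word $x$ \emph{lies in} $\beta$ if $x_{W_i}\in\beta_i$ for all $i\in U$, and $\G\cap\beta$ denotes the set of words of a code $\G$ lying in $\beta$. A \emph{sub-box} is obtained by discarding indices, so it contains every word of the original box.

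\begin{defi}[Reducible boxes]
An index $i$ of $\beta$ is \emph{split} by $\G$ if two words of $\G\cap\beta$ differ on $W_i$. A box is \emph{$\G$-reducible} if each of its sub-boxes of positive order, including the box itself, has an index split by $\G$.
\end{defi}

The box of order zero is reducible, and reducibility is preserved when $\G$ is enlarged.

\subsection{Cancellation}
\begin{lem}\label{lem:cancel}
Suppose that any two distinct words of $\G$ form an edge in some window. Then, with sums over $\G$-reducible boxes,
\begin{equation}\label{eq:cancel}
|\G|^2\le\sum_{|\beta|<\tau}|\G\cap\beta|+\sum_{|\beta|=\tau}|\G\cap\beta|^2 .
\end{equation}
\end{lem}
\begin{proof}
Label the two ends of every edge by $+1$ and $-1$. If $x$ lies in $\beta$, let $\chi_\beta(x)$ be the product, over the indices $i$ of $\beta$, of the label of $x_{W_i}$ in $\beta_i$. Otherwise let $\chi_\beta(x):=0$. Define
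\[
K(x,y):=\sum_{\beta\text{ reducible},\ |\beta|\le\tau}\chi_\beta(x)\chi_\beta(y).
\]
Every box contributes a square to $\sum_{x,y\in\G}K(x,y)$, and the box of order zero contributes $|\G|^2$. So this sum is at least $|\G|^2$.

Fix distinct $x,y\in\G$ and a window $i$ in which they form an edge. Let $\beta$ be a box containing $x$ and $y$ without the index $i$, and let $\beta^+$ be obtained by adding the edge $\{x_{W_i},y_{W_i}\}$. Every box with index $i$ that contains both words arises in exactly one such way.

If $\beta^+$ is reducible, so is its sub-box $\beta$. The converse also holds, because $x$ and $y$ split $i$ in every sub-box of $\beta^+$ that has this index. Moreover,
\[
\chi_{\beta^+}(x)\chi_{\beta^+}(y)=-\chi_\beta(x)\chi_\beta(y).
\]
Hence the nonzero terms of $K(x,y)$ cancel in pairs, except for some of order $\tau$. It follows that $K(x,y)$ is at most the number of reducible boxes of order $\tau$ containing $x$ and $y$. Finally, $K(x,x)$ is the number of reducible boxes of order at most $\tau$ containing $x$. Summing over $x$ and $y$ gives \eqref{eq:cancel}.
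\end{proof}

\subsection{Counting reducible boxes}
A reducible box can be dismantled step by step, but summing over all orders of doing so would cost a factor $|U|!$. The next lemma avoids this. It uses the tight sets of a polymatroid vertex \cite{bixby}. The last step is in the spirit of Fredman's count for the set maxima problem, reported in \cite{graham}.

\begin{lem}\label{lem:count}
Let $\G$ be quasi-uniform, $x\in\G$, $U\subseteq[k]$ and $\kappa:=16(\ell+1)^{q-1}$. The number of $\G$-reducible boxes with index set $U$ that contain $x$ is at most $\kappa^{|U|}|\G_{W(U)}|$.
\end{lem}
\begin{proof}
Assume $u:=|U|\ge1$. Such a box has edges $\beta_i=\{x_{W_i},f_i\}$, so it is determined by $(f_i)_{i\in U}$. To each box, a vector $b$ and a partition $\mathcal{P}$ of $U$ will be assigned, with arbitrary choices fixed once and for all.

\emph{1) A chain.} For nonempty $J\subseteq U$, the sub-box on $J$ has a split index. It therefore contains a word $y\in\G$ that differs from $x$ in some window of $J$. For each $i\in J$, the word $y_{W_i}$ equals $x_{W_i}$ or $f_i$. Starting from $J=U$, remove the indices at which $y$ differs from $x$, and repeat. This gives a chain
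\[
\emptyset=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_g=U
\]
and words $y^1,\dots,y^g\in\G$ such that
\begin{equation}\label{eq:chain}
y^j_{W_i}=\begin{cases}x_{W_i}, & i\in J_{j-1},\\ f_i, & i\in J_j\setminus J_{j-1}.\end{cases}
\end{equation}
Define the \emph{level} of $i\in J_j\setminus J_{j-1}$ to be $\lambda(i):=j$.

\emph{2) Tight sets.} By Q2 and monotonicity, $r(J):=\log|\G_{W(J)}|$ is submodular. Order $U$ by nondecreasing level, and let $b_i$ be the increase in $r$ when $i$ is added to its predecessors. Put $b(J):=\sum_{i\in J}b_i$. Submodularity gives $b(J)\le r(J)$ for every $J\subseteq U$.

Call $J$ \emph{tight} if equality holds. Each $J_j$ is tight. Unions and intersections of tight sets $J,J'$ are tight, since
\begin{align*}
r(J\cup J')+r(J\cap J')&\le r(J)+r(J')\\
&=b(J\cup J')+b(J\cap J').
\end{align*}
Let $M(i)$ be the smallest tight set containing $i$, and draw an arc from $i$ to every other element of $M(i)$. This digraph depends only on $b$.

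Since $M(i)\subseteq J_{\lambda(i)}$, every arc $(i,i')$ has $\lambda(i)\ge\lambda(i')$. Call the arc \emph{flat} if the levels are equal. Let $\mathcal{P}$ be the partition of $U$ into the connected components of the flat arcs, ignoring directions.

\emph{3) Boxes with given $(b,\mathcal{P})$.} A part $I\in\mathcal{P}$ lies in a single level $j$. The set $M(I):=\bigcup_{i\in I}M(i)$ is tight and is contained in $J_j$. Any element of $M(I)$ of level $j$ either lies in $I$ or is joined to $I$ by a flat arc, so it belongs to $I$. Hence
\[
M^-(I):=M(I)\setminus I=M(I)\cap J_{j-1}
\]
is tight too. Both $M(I)$ and $M^-(I)$ are determined by $(b,\mathcal{P})$.

By \eqref{eq:chain}, $(f_i)_{i\in I}$ is read from a word of $\G$ that agrees with $x$ on $W(M^-(I))$. By Q1, it can take at most
\[
q^{r(M(I))-r(M^-(I))}=q^{b(I)}
\]
values. Multiplying over the parts, at most $q^{b(U)}=|\G_{W(U)}|$ boxes share the same pair $(b,\mathcal{P})$.

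\emph{4) The number of pairs $(b,\mathcal{P})$.} By Q3, $q^{b_i}$ is a product of at most $\ell$ integers from $\{2,\dots,q\}$. So there are at most $(\ell+1)^{(q-1)u}$ vectors $b$.

Fix $b$, and hence the digraph. For each box, choose a set $E$ of flat arcs forming a spanning tree in every part. With $\mathbf{1}_i$ the $i$th unit vector, put
\[
z:=\sum_{(i,i')\in E}(\mathbf{1}_i-\mathbf{1}_{i'})\in\mathbb{Z}^U.
\]
Suppose another box, with data $\tilde\lambda,\tilde E,\tilde{\mathcal{P}}$, has the same $b$ and $z$. Then
\[
\sum_{(i,i')\in E}\big(\tilde\lambda(i)-\tilde\lambda(i')\big)=\sum_{i\in U}z_i\tilde\lambda(i)=0,
\]
where the last equality follows by computing $z$ from $\tilde E$. Every term on the left is nonnegative, so all arcs of $E$ are flat for $\tilde\lambda$. Thus $\mathcal{P}$ refines $\tilde{\mathcal{P}}$, and by symmetry they are equal.

Hence $b$ and $z$ determine $\mathcal{P}$. The vector $z$ is a difference of two nonnegative integer vectors, each with sum at most $u$. It therefore takes at most $\binom{2u}{u}^2\le16^u$ values. There are at most $\kappa^u$ pairs $(b,\mathcal{P})$, which proves the lemma.
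\end{proof}

\subsection{Random shortening}
Let $\C\supseteq\F$ attain $\Delta:=\Delta_a(\F)$ in \eqref{eq:defect}. For each $i$, independently, draw $D$ positions of $W_i$ uniformly with replacement, and call the resulting set $T_i$. Put
\[
T:=Z\cup T_1\cup\dots\cup T_k,\qquad P_U:=T\cup W(U).
\]
For $x\in\F$, let $N_U(x)$ count the $\F[x_T]$-reducible boxes with index set $U$ that contain $x$. Define
\[
\mu_U(x):=N_U(x)\,|\C_T|/|\C_{P_U}|.
\]

\begin{lem}\label{lem:rare}
For all $x\in\F$ and $U\subseteq[k]$, $\ \mathbb{E}\,\mu_U(x)\le p^{|U|}$.
\end{lem}
\begin{proof}
Condition on the samples in the windows outside $U$, and let $T':=Z\cup\bigcup_{i\notin U}T_i$. This fixes $P_U=T'\cup W(U)$ and the quasi-uniform code $\G:=\C[x_{T'}]$.

Every box counted by $N_U(x)$ is $\G$-reducible. By Lemma~\ref{lem:count} and Q1, it belongs to a fixed list of at most $\kappa^{|U|}|\C_{P_U}|/|\C_{T'}|$ boxes.

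Consider a listed box with edges $\{x_{W_i},f_i\}$. If it is $\F[x_T]$-reducible, then its sub-boxes of order one show that each $f_i$ is the restriction of a word of $\F[x_T]$. So $f_i$ agrees with $x$ on $T_i$ for every $i\in U$. These events are independent, and each has probability at most $(\rho/q)^D$. Hence the conditional expectation of $N_U(x)$ is at most
\[
\big(\kappa\rho^Dq^{-D}\big)^{|U|}\,|\C_{P_U}|/|\C_{T'}|.
\]
The claim follows, since $|\C_T|\le q^{D|U|}|\C_{T'}|$ always holds and $p=\kappa\rho^D$.
\end{proof}

The code $\F$ has at most $|\C_T|$ fibres over $T$, so their squared sizes sum to at least $|\F|^2/|\C_T|$. Since $Z\subseteq T$, Lemma~\ref{lem:cancel} applies to each fibre.

Note that $|P_U|\le a$ whenever $|U|\le\tau$. Within one fibre, the words of a box with index set $U$ have at most $2^{|U|}$ different restrictions to $P_U$. For $|U|=\tau$, \eqref{eq:defect} shows that they number at most $2^\tau q^\Delta|\F|/|\C_{P_U}|$. Summing \eqref{eq:cancel} over the fibres gives
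\begin{multline*}
\frac{|\F|^2}{|\C_T|}\le\sum_{x\in\F}\sum_{|U|<\tau}N_U(x)\\
+2^\tau q^\Delta|\F|\sum_{x\in\F}\sum_{|U|=\tau}\frac{N_U(x)}{|\C_{P_U}|}.
\end{multline*}
Multiply by $|\C_T|/|\F|^2$, and use $|\C_{P_U}|\le q^a$ in the first sum:
\[
1\le\frac1{|\F|}\sum_{x\in\F}\bigg(\frac{q^a}{|\F|}\sum_{|U|<\tau}\mu_U(x)+2^\tau q^\Delta\sum_{|U|=\tau}\mu_U(x)\bigg).
\]
Taking expectations and applying Lemma~\ref{lem:rare},
\[
1\le\frac{q^a(1+p)^k}{|\F|}+q^\Delta\binom{k}{\tau}(2p)^\tau .
\]
Since $1+p\le e^p$ and $\binom k\tau\le(ek/\tau)^\tau$, this proves \eqref{eq:master}.

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:defect} (Plotkin bounds)}\label{app:main}
\subsection{Choice of windows}
Let $\F$ be a zero-error code of length $L$ and rate $R$. For an integer $1\le s\le n$, put
\[
m:=\min\{n,\lfloor d^*/\theta\rfloor-2s\},\quad \ell:=m+s,\quad \rho:=1-\frac{s}{2n}.
\]
Then $\ell\le2n$ and
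\begin{equation}\label{eq:m}
1-m/n\le R_P+3s/n .
\end{equation}

Suppose $m\ge1$. Let $j_1<j_2<\cdots$ be the positive integers congruent to one of $1,\dots,m$ modulo $n$. Let $Z$ consist of the other elements of $[L]$, so that $|Z|\le(1-m/n)L$. For $1\le i\le k:=\lceil L/s\rceil$, define
\[
W_i:=\{j_r:(i-1)s<r\le(i-1)s+\ell\}.
\]
Positions beyond $L$ are filled with a constant symbol. This does not change $|\F|$ or increase any defect.

Let distinct $x,y\in\F$ coincide on $Z$. By Lemma~\ref{lem:conf}, they differ in more than $d^*$ places of some interval of length $n$. The interval can be shifted to begin at a position $j_r\le L$ where they differ. These differences then lie among $j_r,\dots,j_{r+m-1}$, and hence in $W_i$ for $i=\lceil r/s\rceil\le k$. As $d^*\ge\theta(\ell+s)$, the number of agreements in $W_i$ is at most
\[
\ell-d^*\le\frac{\ell}{q}\Big(1-\frac{(q-1)s}{\ell}\Big)\le\frac{\rho\ell}{q}.
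\]
So Proposition~\ref{prop:master} applies for all $D,\tau\ge1$, with
\begin{align}
p&\le16(2n+1)^{q-1}e^{-Ds/(2n)},\label{eq:p}\\
a&\le(1-m/n)L+Dk+2n\tau.\label{eq:a}
\end{align}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\F$ be quasi-uniform, so its defect is zero, and suppose first that $m\ge1$. Choose
\[
D:=\lceil2n\Lambda/s\rceil,\qquad\tau:=\lceil k/(2n)\rceil.
\]
By \eqref{eq:p}, $p\le16e^{-6}/(2n+1)\le1/(8en)$. Hence $2ekp/\tau\le1/2$, and \eqref{eq:master} gives
\[
|\F|\le2e^{pk}q^a\le q^{1+k+a}.
\]
Since $2n\tau\le k+2n$, it follows from \eqref{eq:a} that
\[
RL\le(1-m/n)L+(D+2)k+2n+1.
\]
Cartesian powers of $\F$ are quasi-uniform zero-error codes of the same rate, so we may let $L\to\infty$. Using $D+2\le3n\Lambda/s$,
\begin{equation}\label{eq:R}
R\le1-\frac mn+\frac{3n\Lambda}{s^2}.
\end{equation}
This also holds when $m\le0$, because $R\le1$.

The bound \eqref{eq:main} is trivial if $\Lambda>n$. Otherwise take $s=\lceil(n^2\Lambda)^{1/3}\rceil\le n$. Then \eqref{eq:m} and \eqref{eq:R} give
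\[
R\le R_P+6(\Lambda/n)^{1/3}+3/n,
\]
and $3/n\le\Lambda/n\le(\Lambda/n)^{1/3}$. This proves \eqref{eq:main}.

For \eqref{eq:beyond}, note that $\gamma\le1$, so the bound is trivial if $\gamma n<2$. Otherwise take $s=\lfloor\gamma n/2\rfloor\ge\gamma n/4$. Since $d^*/\theta\ge n+2s$, we have $m=n$, and \eqref{eq:R} gives \eqref{eq:beyond}.

\subsection{Proof of Theorem~\ref{thm:defect}}
Below, $n$ is large in terms of $q$ and $\epsilon$ only. Choose
\[
s:=\Big\lfloor\frac{\epsilon n}{24}\Big\rfloor,\qquad D:=\Big\lfloor\frac{\epsilon s}{16}\Big\rfloor,\qquad\tau:=\Big\lfloor\frac{\epsilon L}{8n}\Big\rfloor.
\]
Each is at least $1$, and hence at least half its unrounded value. By \eqref{eq:m},
\[
1-m/n\le R_P+\epsilon/8<R\le1,
\]
so $m\ge1$. Also $k\le2L/s\le96L/(\epsilon n)$. Therefore
\[
a\le\Big(R_P+\frac\epsilon2\Big)L,\qquad\frac k\tau\le\frac{1536}{\epsilon^2},\qquad\frac{Ds}{2n}\ge\frac{\epsilon^3n}{147456}.
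\]
By \eqref{eq:p}, for large $n$ we have $p\le1$ and
\[
\frac{2ekp}{\tau}\le\frac12\exp\Big(-\frac{\epsilon^3n}{2\cdot10^5}\Big).
\]
For large $n$ we also have $e^{pk}\le q^{\epsilon L/4}$. The last term of \eqref{eq:master} is then at most $q^{-\epsilon L/4}\le1/2$. Consequently,
\[
\Delta_a(\F)\ln q\ge\frac{\epsilon^3n\tau}{2\cdot10^5}\ge\frac{\epsilon^4L}{3.2\cdot10^6}.
\]
The first assertion follows because the defect is nondecreasing in $a$. The second follows from \eqref{eq:dense}.

\section{Proof of Theorem~\ref{thm:est} (Bounded estimation)}\label{app:est}
\emph{1) Sufficiency:} The data rate theorem (see, e.g., \cite{nfze}) states that bounded errors are achievable for this plant if one of $M$ messages can be delivered without error every $L_0$ steps, where $\log M>L_0h_{lin}$. By Proposition~\ref{prop:gv}, and by passing to subspaces, there are linear zero-error codes with rates above and arbitrarily close to $h_{lin}$. Use one of them in consecutive blocks. Its Cartesian powers are linear, so the hull rate is at most the rate of the code.

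\emph{2) Necessity:} Suppose the error never exceeds $\phi>0$. Set the disturbances to zero, and let $\mathbf{B}$ be the ball of initial states. Choose a maximal subset of $\mathbf{B}$ whose images under $A^L$ are pairwise more than $2\phi$ apart. The balls of radius $2\phi$ about these images cover $A^L\mathbf{B}$.

Project onto the invariant subspace of the eigenvalues with $|\lambda_i(A)|\ge1$, along the complementary invariant subspace. Comparing volumes there shows that at least $\alpha q^{h_{lin}L}$ states were chosen, where $\alpha>0$ does not depend on $L$.

No two of these states can lead to the same first $L$ channel outputs, since one estimate cannot be within $\phi$ of both images. Their input words thus form a zero-error code $\F$ with
\[
|\F|\ge\alpha q^{h_{lin}L}.
\]
For large $L$, its rate is at least $R_P+\epsilon$. Theorem~\ref{thm:defect} then gives $M_L\ge\alpha q^{(h_{lin}+c)L}$, so the hull rate is at least $h_{lin}+c$.

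Finally, if a coder with bounded errors sends consecutive words of a quasi-uniform zero-error code, the same lower bound on $|\F|$ shows that this code has rate at least $h_{lin}$. Hence $h_{lin}\le C_0^{\rm qu}$, and \eqref{eq:main} applies.

\end{document}
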